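# FOURTH-ROOT LAWS FOR ADAPTIVE PREDICTION OF BINARY HIDDEN MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hidden Markov Models, adaptive prediction, law of the iterated logarithm, converse theorems, Blackwell measure

## Abstract

We study the number of errors that a predictor actually makes in excess of the Bayes predictor. The source is a stationary Hidden Markov Model with $d\ge2$ states, binary read-outs, and positive transition and read-out probabilities. For almost every parameter, a plug-in predictor has excess $O(\log n)$ in the mean and $O(n^{1/4}(\log\log n)^{3/4})$ almost surely. We construct a parameter set of positive Lebesgue measure on which the second bound cannot be improved. For any predictor and almost every parameter in this set, the excess almost surely reaches a positive multiple of the bound infinitely often. For real-valued predictions under absolute loss, the optimal order in the same sense is $(n\log\log n)^{1/4}$. It increases by a factor of order $(\log\log\log n)^{1/2}$ if the mean excess must remain logarithmic.

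## 1 Introduction

An adaptive procedure for a Hidden Markov Model is judged by what it loses against a procedure that knows the parameter. Gerencsér and Molnár-Sáska [8, Theorem 5.1] give the loss of the maximum-likelihood plug-in code along almost every sample path: it is asymptotic to $\frac12\dim\theta\,\log n$. Rissanen's theorem [16] supplies a converse in the mean. For binary prediction, [8, Theorem 5.3] also states a logarithmic law, under a smoothness assumption. That law concerns a sum of error *probabilities*. It is natural to ask whether it extends to the errors actually made, in analogy with the result on code length.

Mean prediction loss is studied in [13] for Markov sources and in [12] for general classes. For the realized loss, [7] gives high-probability bounds of square-root order for general sources, and a worst-case limitation on their dependence on the confidence level. Minimax bounds for individual sequences are given in [4]. These results do not determine the almost sure loss at a fixed, typical Hidden Markov Model.

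We show that the extension is impossible for every predictor, and we find the correct orders.

| Predictions | Optimal almost sure upper envelope |
|---|---|
| binary, possibly randomized | $n^{1/4}(\log\log n)^{3/4}$ |
| real-valued, with mean excess $O(\log n)$ | $(n\log\log n)^{1/4}(\log\log\log n)^{1/2}$ |
| real-valued | $(n\log\log n)^{1/4}$ |

The upper bounds hold for almost every positive binary model with $d$ states (Theorem 5.1). The lower bounds concern the limit superior and hold almost everywhere on a set of positive measure (Theorems 4.1 and 6.1). The smoothness assumption of [8] is not used.

The fourth root arises because about $\sqrt n$ predictions are too close to a tie to be settled by the data, and their outcomes are nearly fair coin tosses. A similar mechanism gives the first normalization in Kiefer's theorem on sample quantiles [10]. In classification, the frequency of near-ties is usually controlled by a margin assumption, see [1]. Here it has to be derived, since the law of the filter may be singular. For the lower estimate we adapt the transversality method of [14], [15]. That method was extended to parameter-dependent measures on the line, including a two-state Blackwell measure, in [2].

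## 2 Hidden Markov Models

Fix $d\ge2$. Let $(X_n,Y_n)$, $n\in\mathbb Z$, be a stationary Hidden Markov process with $d$ states, transition matrix $Q>0$, and read-outs
$$P(Y_n=y\mid X_n=i)=(1+yb_i)/2,\qquad y=\pm1,\quad |b_i|<1.$$
The parameter $\theta=(Q,b)$ ranges over an open convex set $\Theta\subset\mathbb R^{d^2}$. The stationary row vector of $Q$ is $\pi(\theta)$. Constants $C$ may change from line to line and may depend on $\theta$.

Words run backwards in time: $w=w_1\dots w_k$ stands for the event $Y_{-1}=w_1,\dots,Y_{-k}=w_k$. Let $\Sigma$ be the space of infinite words and $[w]$ the cylinder of $w$. We also write $P_\theta$ for the law of $(Y_{-1},Y_{-2},\dots)$ on $\Sigma$. The Baum maps act on row vectors by
$$F_y(p)=\frac{(p_i(1+yb_i))_{i\le d}\,Q}{1+y\,pb},$$
and
$$f(\theta,w):=E_\theta(Y_0\mid w)=(F_{w_1}\circ\dots\circ F_{w_k})(\pi(\theta))\,b.$$
Put $f_n(\theta)=f(\theta,Y_{n-1}\dots Y_1)$. The Bayes predictor $a_n(\theta)$ equals $1$ if $f_n(\theta)>0$, and $-1$ otherwise.

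**Definition 2.1** *Let $\mathcal F_n$ be generated by $Y_1,\dots,Y_n$ and an independent random seed whose law does not depend on $\theta$. A predictor is a sequence of $\mathcal F_{n-1}$-measurable variables $z_n\in[-1,1]$. It is binary if $z_n\in\{-1,1\}$. Its loss at time $n$ is $|z_n-Y_n|/2$, and its excess loss is*
$$R_n(\theta)=\frac12\sum_{i=1}^n(a_i(\theta)-z_i)Y_i.$$

For a binary predictor, $R_n$ is the excess number of errors. A real-valued prediction can be read as a randomized guess whose error is averaged over the randomization, as in [4]. In both cases
$$E_\theta(R_n-R_{n-1}\mid\mathcal F_{n-1})=\tfrac12|f_n(\theta)|\,|a_n(\theta)-z_n|\ge0.\tag{1}$$
Throughout,
$$\ell_n=\log\log(n+16),\qquad \psi_n=(n\ell_n)^{1/4}.$$

We need a standard analytic form of filter stability, cf. [9], [11].

**Lemma 2.1** *Every $\theta_0\in\Theta$ has a complex neighbourhood on which the functions $f(\cdot,w)$ are holomorphic and uniformly bounded, and on which, for some $\gamma<1$,*
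$$|f(\theta,w)-f(\theta,w')|\le C\gamma^m\tag{2}$$
*whenever $w,w'$ share their first $m$ letters. The limits $f(\theta,y)$, $y\in\Sigma$, have the same properties. Moreover, $\log P_\theta(w_k\mid w_1\dots w_{k-1})$ is Lipschitz on compact subsets of $\Theta$, uniformly in $w$.*

*Proof:* By exponential forgetting [11], there is an $l$ such that every $l$-fold composition of Baum maps at $\theta_0$ has derivative of norm at most $1/4$ on the simplex. By continuity, the norm is at most $1/2$ on a complex $\delta$-neighbourhood of the simplex in the hyperplane $\sum p_i=1$, for complex $\theta$ near $\theta_0$. After shrinking the range of $\theta$, these compositions map that neighbourhood into itself, and it contains the images of $\pi(\theta)$ under fewer than $l$ maps. Grouping the maps into blocks of length $l$ gives the assertions on $f$. The last assertion follows by applying them to the time-reversed model, whose transition matrix $(\pi_jQ_{ji}/\pi_i)$ is positive. ∎

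For every finite or infinite word, $f$ is real analytic on $\Theta$. It is not identically zero, since it is positive when $b>0$.

When the parameter moves, both the ties and the law of the past move. The next lemma replaces the moving law by a fixed one, using an adaptive code run backwards in time.

**Lemma 2.2** *Let $t\mapsto\theta_t\in\Theta$ be Lipschitz on a compact interval $I$. Let $\tau:\Sigma\to I$ oscillate by at most $C\gamma^m$ on cylinders of length $m$, where $\gamma<1$. Define a probability $\nu$ on $\Sigma$ by*
$$\nu(w_j\mid w_1\dots w_{j-1})=P_{\theta_{t_j}}(w_j\mid w_1\dots w_{j-1}),\qquad t_j=\tau(w_1\dots w_{j-1}11\dots).$$
*Then for $|w|=k$, $y\in[w]$ and $t\in I$,*
$$\big|\log(P_{\theta_t}[w]/\nu[w])\big|\le C(1+k|t-\tau(y)|).$$

*Proof:* By Lemma 2.1, the $j$-th factor contributes at most $C|t-t_j|\le C(|t-\tau(y)|+\gamma^{j-1})$. ∎

**Lemma 2.3** *Let $\mathcal W$ be a set of words of length $k$ with total probability $q$. Let $Z$ count the $i\in(m,m+n]$ with $Y_{i-1}\dots Y_{i-k}\in\mathcal W$. Then*
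$$E_\theta Z=nq,\qquad \operatorname{Var}_\theta Z\le Cknq,\qquad E_\theta(Z\mid\mathcal F_m)\le k+Cnq.$$

*Proof:* Indicators at distance $j$ have covariance at most $q$. For $j\ge k$ it is at most $Cq\gamma^{j-k}$, by geometric mixing of $(X_n)$. Given $\mathcal F_m$, the law of $(Y_{m+1},Y_{m+2},\dots)$ is bounded by $1/\min_i\pi_i$ times its unconditional law. ∎

## 3 Near-ties of the predictive filter

Let $\Phi(\theta)=(P_\theta[w])_{|w|=2d}$ and $\Delta(\theta,\theta')=\|\Phi(\theta)-\Phi(\theta')\|_\infty$. The vector $\Phi(\theta)$ determines the law of $(Y_n)$. Indeed, $P_\theta[w]-P_{\theta'}[w]$ has a linear representation of dimension $2d$, so it vanishes for all $w$ if it vanishes for $|w|\le2d$.

**Definition 3.1** *Time $i$ is $r$-doubtful for $\theta$ if $a_i(\theta')\ne a_i(\theta)$ for some $\theta'$ with $\Delta(\theta,\theta')\le r$. The number of such times up to $n$ is $V_n(r)$.*

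**Proposition 3.1** *For almost every $\theta$ there is a $C$ such that $|f_i(\theta)|\le Cr$ at every $r$-doubtful time, and such that for $m\ge0$, $n\ge2$ and $r\ge n^{-4/5}$,*
$$E_\theta\big(V_{m+n}(r)-V_m(r)\mid\mathcal F_m\big)\le Cnr,\qquad P_\theta\big(V_n(r)>Cnr\big)\le\frac{C\log n}{nr}.\tag{3}$$

*Proof:* It suffices to treat small $r$.

*Step 1: passing to Euclidean balls.* The map $\Phi$ is rational. Its maximal rank $s$ is attained on an open set of full measure. Its image is semialgebraic of dimension $s$, and so is locally an $s$-dimensional $C^1$ manifold outside a subset of smaller dimension [3]. By the constant rank theorem, the preimage of that subset is null. Thus, at almost every $\theta$, the map $\Phi$ has a Lipschitz local right inverse on its image that takes $\Phi(\theta)$ to $\theta$.

Consequently, at an $r$-doubtful time, $f_i$ vanishes somewhere in the Euclidean ball $B(\theta,Cr)$. This proves the first assertion.

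*Step 2: a sufficient estimate.* We shall show that for almost every $\theta$ there is a $D$ with
$$P_\theta\Big\{y:\ \inf_{B(\theta,r)}|f(\cdot,y)|<r^{D+1}\Big\}=O(r).\tag{4}$$
Choose $k=O(\log(1/r))$ so that the bound $C\gamma^k$ in (2) is below $r^{D+1}$. If $f(\cdot,w')$ has a zero in $B(\theta,r)$ and $w'$ begins with a word $w$ of length $k$, then $[w]$ is contained in the event in (4). These words $w$ therefore have total probability $O(r)$. Count the first $k$ times separately, noting that $k\le C\log n\le Cnr$. Lemma 2.3 and Chebyshev's inequality then give (3).

By compactness of $\Sigma$, it is enough to prove (4) with $\theta$ restricted to a ball $U$ around a given $\theta_0$, and $y$ restricted to a cylinder $Z$ around a given $y^0$. This is trivial if $f(\theta_0,y^0)\ne0$. Otherwise let $D$ be the order of vanishing of $f(\cdot,y^0)$ at $\theta_0$.

*Step 3: reduction to lines.* Choose a finite set $\mathcal E$ of real unit vectors at which the leading Taylor form is nonzero. Make it large enough that no nonzero homogeneous polynomial of degree at most $D$ vanishes on all of $\mathcal E$.

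By Rouché's theorem we can choose $\delta$, $U$ and $Z$, with $\operatorname{diam}U<\delta/4$, so that the following holds for $\theta\in U$, $y\in Z$ and $e\in\mathcal E$. The function $\zeta\mapsto f(\theta+\zeta e,y)$ has exactly $D$ zeros $\zeta_j$ in $|\zeta|\le\delta$, all in $|\zeta|<\delta/2$, and is uniformly bounded away from zero on $|\zeta|=\delta$. The maximum principle gives
$$C^{-1}\prod_j|\zeta-\zeta_j|\le|f(\theta+\zeta e,y)|\le C\prod_j|\zeta-\zeta_j|,\qquad|\zeta|\le\delta.$$

Suppose that $|\zeta_j|\ge\rho$ for all $j$ and $e$. Then $|f(\theta,y)|\ge\rho^D/C$, and $|f(\theta+\zeta e,y)|\le C|f(\theta,y)|$ for $|\zeta|\le\rho$. By Cauchy's estimate and the choice of $\mathcal E$, the Taylor form of degree $j\le D$ at $\theta$ has norm at most $C|f(\theta,y)|\rho^{-j}$. The remainder on $B(\theta,r)$ is at most $Cr^{D+1}$. Taking $\rho=C_1r$ with $C_1$ large, we obtain for small $r$
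$$|f(\cdot,y)|\ge|f(\theta,y)|/2\ge r^{D+1}\quad\text{on }B(\theta,r).$$
It remains to prove, for each $e$ and almost every $\theta\in U$, that
$$P_\theta\{y\in Z:\min_j|\zeta_j|<\rho\}=O(\rho).\tag{5}$$

*Step 4: differentiation along a line.* Fix $\bar\theta\in U$ and put $\theta_t=\bar\theta+te$. While $\theta_t\in U$, its zeros are those of $\bar\theta$ translated by $-t$. Let $\tau_1(y)\le\dots\le\tau_D(y)$ be the real parts of the zeros for $\bar\theta$, and put $\tau_j=0$ outside $Z$.

The power sums of the zeros are contour integrals over $|\zeta|=\delta$, so they oscillate by $O(\gamma^m)$ on cylinders of length $m$. The roots of a monic polynomial of degree $D$ are $1/D$-Hölder in its coefficients. Hence each $\tau_j$ satisfies the hypothesis of Lemma 2.2. Let $\nu_j$ be the corresponding measure. Covering by cylinders of length $O(\log(1/\rho))$ gives
$$P_{\theta_t}\{|\tau_j-t|<\rho\}\le C\nu_j\{|\tau_j-t|<2\rho\}.$$
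Since $\nu_j$ does not depend on $t$, the right side is $O(\rho)$ for almost every $t$, by Lebesgue's differentiation theorem. Fubini's theorem gives (5). ∎

## 4 Models with frequent near-ties

We next show that the frequency of near-ties allowed by Proposition 3.1 does occur.

**Definition 4.1** *The parameter $\theta$ is critical if there are a vector $e$ and a constant $c>0$ such that, for all small $h>0$,*
$$P_\theta\{y:\ f(\theta,y)\le-ch,\ \ f(\theta+he,y)\ge ch\}\ge ch.\tag{6}$$
*The Borel set of critical parameters is denoted by $\mathcal C$.*

**Theorem 4.1** *For every $d\ge2$, the set $\mathcal C$ has positive Lebesgue measure.*

We use the following result of Peres and Solomyak [15].

**Lemma 4.1** *There is a $\delta>0$ such that every series $\Gamma_0(\lambda)=1+\sum_{j\ge1}c_j\lambda^j$ with $c_j\in\{-1,0,1\}$ satisfies $\Gamma_0'(\lambda)<-\delta$ at each $\lambda\in[0,2^{-2/3}]$ where $\Gamma_0(\lambda)<\delta$.*

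*Proof of Theorem 4.1:*

*Step 1: weak read-outs.* Choose a positive probability row vector $\pi^0$ and a column $u\in\{-1,1\}^d$ with $\pi^0u=0$. Let $\bar u$ be the row $(\pi^0_iu_i)$, so that $\bar uu=1$. For small $\varepsilon>0$, consider
$$Q=\mathbf 1\pi^0+\lambda u\bar u+E,\qquad b=\varepsilon u+\varepsilon^2s\mathbf 1+b',\tag{7}$$
where
$$\lambda\in J=[0.55,0.6],\qquad |s|<5,\qquad E\mathbf 1=0,\qquad \|E\|<\varepsilon^2,\qquad \|b'\|<\varepsilon^3.$$
These parameters belong to $\Theta$. Fix $E$ and $b'$. In Steps 1 and 2 we allow complex $s$ and complex $\lambda$ with $|\lambda-0.575|<0.1$. All functions in these steps are holomorphic, and the constants do not depend on $\varepsilon$, $E$, $b'$ or the words.

Write the filter as $p=\pi^0+\varepsilon x$ with $x\mathbf 1=0$. Substitution shows that, uniformly on bounded sets, the Baum map for the letter $y$ becomes
$$x\mapsto\lambda(xu+y)\bar u+O(\varepsilon).$$
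By Cauchy's estimate its Jacobian is $\lambda u\bar u+O(\varepsilon)$. It is therefore a contraction of the ball $\|x\|_1\le3$. Let $x(y)$ be the limit associated with $y\in\Sigma$. Then
$$g(\lambda,s,y):=\varepsilon^{-2}f(\theta,y)=s+\sum_{j\ge1}y_j\lambda^j+O(\varepsilon),$$
and $\partial_sg=1+O(\varepsilon)$ for $|s|\le4$. By Rouché's theorem, $g$ has a unique zero $s=\tau(\lambda,y)$ in $|s|<4$. This zero satisfies $|\tau|<3$, is holomorphic in $\lambda$, and is real for real $\lambda$.

*Step 2: transversality.* Suppose $y,y'$ first differ at position $m+1$. Let $\tilde y,\tilde y'$ be obtained by deleting their first $m$ letters. Averaging Jacobians along segments gives
$$g(\lambda,s,y)-g(\lambda,s,y')=(x(\tilde y)-x(\tilde y'))A_m\cdots A_1(u+b'/\varepsilon),$$
where $A_j=\lambda u\bar u+O(\varepsilon)$. If $\|u'-u\|_\infty\le1/2$, then $A_ju'=\lambda(\bar uu')(u+O(\varepsilon))$, with a constant independent of $u'$. By induction, the difference equals $\lambda^m$, times $m$ factors $1+O(\varepsilon)$, times
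$$\sum_{j\ge1}(\tilde y_j-\tilde y'_j)\lambda^j+O(\varepsilon).$$
Set $s=\tau(\lambda,y)$ and use $\partial_sg=1+O(\varepsilon)$. We obtain
$$\tau(\lambda,y)-\tau(\lambda,y')=\Lambda(\lambda)\Gamma(\lambda),\tag{8}$$
where $\Lambda=\pm2\lambda^{m+1}e^{\chi}$ with $|\chi|\le C\varepsilon(m+1)$, and $\Gamma$ is within $O(\varepsilon)$ of a series in Lemma 4.1.

For small $\varepsilon$, Cauchy's estimates give the following on $J$:
$$0.54^m\le|\Lambda|\le C\,0.7^m,\qquad|\Lambda^{(j)}|\le C(m+1)^j|\Lambda|,\qquad|\Gamma^{(j)}|\le C\quad(j\le2),$$
$$\Gamma<\delta/2\ \Longrightarrow\ \Gamma'<-\delta/2.\tag{9}$$
Fix such an $\varepsilon<10^{-3}$. From now on constants may depend on it.

*Step 3: absolute continuity.* Let $\nu_\lambda$ be the measure of Lemma 2.2 for the path $s\mapsto\theta$, $|s|\le4$, and the function $\tau(\lambda,\cdot)$. For $|w|=k$,
$$\nu_\lambda[w]\le(\tfrac12+\varepsilon)^k,\qquad|\partial_\lambda\log\nu_\lambda[w]|\le Ck.$$
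We claim that $\tau(\lambda,\cdot)$ has a density under $\nu_\lambda$ for almost every $\lambda\in J$.

Let $\omega$ be a smooth function, positive inside $J$ and zero at its endpoints. Put $K_r(t)=r^{-1}(1-|t|/r)_+$ and
$$I(r)=\int_J\omega(\lambda)\iint K_r\big(\tau(\lambda,y)-\tau(\lambda,y')\big)\,\nu_\lambda(dy)\,\nu_\lambda(dy')\,d\lambda.$$
We have $K_{r/2}(t)-K_r(t)=r^{-1}H(t/r)$, where $H$ is Lipschitz, is supported in $[-1,1]$, and has integral zero. Thus $H$ has a primitive $H_1$ supported in $[-1,1]$.

Take $k=\lceil9\log(1/r)\rceil$, so that $0.7^k\le r^3$. In $I(r/2)-I(r)$, replace each infinite word by a fixed representative of its cylinder of length $k$. This changes the expression by $O(r)$. Pairs in the same cylinder also contribute $O(r)$.

A pair $w,w'$ first differing at position $m+1$ contributes $r^{-1}\int_JWH(T/r)\,d\lambda$. Here $T=\Lambda\Gamma$ is as in (8), and $W=\omega\,\nu_\lambda[w]\nu_\lambda[w']$ satisfies
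$$|W|+|W'|\le M_k:=Ck(\tfrac12+\varepsilon)^{2k}.$$
With $\rho=r/0.54^m$, we claim that
$$\Big|\int_JWH(T/r)\,d\lambda\Big|\le CM_k(m+1)^2\min(1,\rho^2).\tag{10}$$
This is immediate if $\rho>c_0/(m+1)$, where $c_0$ is a small constant. Otherwise $|\Gamma|\le\rho$ on the set $\{|T|\le r\}$. By (9) this set has length at most $C\rho$, and on it
$$|T'|\ge\delta|\Lambda|/4,\qquad|T''|\le C(m+1)|\Lambda|.$$
Integration by parts turns the integral into $-r\int(W/T')'H_1(T/r)\,d\lambda$, taken over this set. Its absolute value is at most $CM_k(m+1)\rho^2$, which proves (10).

There are at most $4^k2^{-m}$ such pairs, and $\min(1,\rho^2)\le\rho^{1.1}$. Hence
$$|I(r/2)-I(r)|\le Cr+Ck(1+2\varepsilon)^{2k}r^{0.1}\sum_{m\ge0}\frac{(m+1)^2}{(2\cdot0.54^{1.1})^m}=O(r^{0.05}),$$
because $2\cdot0.54^{1.1}>1$ and $(1+2\varepsilon)^{2k}\le Cr^{-36\varepsilon}$. Thus $I(2^{-j})$ is bounded.

The inner double integral in $I(r)$ is the squared $L^2$ norm of the law of $\tau$ convolved with the uniform density on $[0,r]$. Fatou's lemma and weak compactness in $L^2$ now give the claimed density.

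*Step 4: conclusion.* Fix such a $\lambda$, and let $s$ be a Lebesgue point at which the density is positive. These points form a set of positive measure. For small $h$, the event $\tau\in[s+h/3,s+2h/3]$ has $\nu_\lambda$-probability at least a constant times $h$.

Cover this event by the cylinders of length $\lceil9\log(1/h)\rceil$ that meet it. On their union $\tau\in[s+h/4,s+3h/4]$, and hence
$$g(\lambda,s,y)\le-h/5,\qquad g(\lambda,s+h,y)\ge h/5.$$
By Lemma 2.2, the $P_\theta$-probability of the union is also at least a constant times $h$. So $\theta\in\mathcal C$, with $e=\partial\theta/\partial s$.

By Fubini's theorem, a set of $(\lambda,s,E,b')$ of positive measure is mapped into $\mathcal C$. The map (7) is affine and of full rank, so $\mathcal C$ is not null. ∎

## 5 Estimation and adaptive prediction

**Theorem 5.1** *For each $d\ge2$ there are three predictors with the following respective properties at almost every $\theta\in\Theta$.*

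*(i) The predictor is binary, $E_\theta R_n=O(\log n)$, and $\limsup R_n/(\psi_n\sqrt{\ell_n})<\infty$ almost surely.*

*(ii) $E_\theta R_n=O(\log n)$, and $\limsup R_n/(\psi_n\sqrt{\log\ell_n})<\infty$ almost surely.*

*(iii) $\limsup R_n/\psi_n<\infty$ almost surely.*

*Proof:* Let $\theta$ satisfy Proposition 3.1. We work on the blocks $(N,2N]$, $N=2^k$, and put $r_k=(\ell_N/N)^{1/2}$. Apply (3) to dyadic values of $r$, and use the Borel–Cantelli lemma and monotonicity in $r$. Almost surely, for all large $k$,
$$V_{2N}(r)\le CNr\qquad\text{for all }r\ge N^{-4/5}.\tag{11}$$

Let $\hat\Phi_k$ be the vector of empirical frequencies of words of length $2d$ up to time $N$. Choose $\tilde\theta_k$ minimizing $\|\Phi(\cdot)-\hat\Phi_k\|_\infty$ up to $1/N$, arbitrarily if $N<2d$. Set $\varepsilon_k=\Delta(\tilde\theta_k,\theta)$.

The word counts are additive functionals of a finite irreducible Markov chain. Poisson's equation and Azuma's inequality therefore give $P_\theta(\varepsilon_k>t/\sqrt N)\le Ce^{-t^2/C}$. Consequently $E_\theta\varepsilon_k^2=O(1/N)$, and a union bound shows that
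$$\Xi=1+\sup_k\varepsilon_k/r_k$$
has moments of all orders.

*Part (i).* In block $k$ use $z_i^0=a_i(\tilde\theta_k)$. This differs from $a_i(\theta)$ only at $\varepsilon_k$-doubtful times. By (1) and Proposition 3.1, the mean excess in the block is at most
$$CN\,E_\theta[\varepsilon_k\max(\varepsilon_k,N^{-4/5})]=O(1).$$
By (11), the number of disagreements up to $n$ is almost surely $O(\psi_n^2)$, and the sum of the conditional means (1) is $O(\ell_n\log n)$. The martingale part of $R_n$ has bounded increments and conditional variance $O(\psi_n^2)$. The martingale law of the iterated logarithm [6] bounds it by $O(\psi_n\sqrt{\ell_n})$.

*Part (iii).* Define the observable radius
$$\rho_k=3K_kr_k,\qquad K_k=1+\max_{1\le j\le k}\Delta(\tilde\theta_j,\tilde\theta_{j-1})/r_j,\qquad K_0=1.$$
We have $K_k\uparrow K_\infty\le C\Xi$ and $\varepsilon_k\le K_\infty\sum_{j>k}r_j$. Since $\sum_{j>k}r_j/r_k\to1+\sqrt2<3$, almost surely $\varepsilon_k\le\rho_k$ for large $k$.

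We combine predictors by chaining, an idea taken from [4]. Exponential weighting with a decreasing learning rate forms convex combinations of two predictors. After $t$ rounds it loses at most $2\sqrt t$ more than either of them, on every sequence [5, Theorem 2.3]. We run it only in rounds where the two predictions differ.

At time $N$, take the cube of radius $\rho_k$ around $\Phi(\tilde\theta_k)$. Bisect it cyclically in the coordinates until the diameters are at most $N^{-4/5}$, discarding boxes that miss $\Phi(\Theta)$. Each leaf predicts $a_i(\theta')$ for one $\theta'$ with $\Phi(\theta')$ in that leaf. Each inner node combines its two children, or copies its only child. Let $z_i^1$ be the prediction of the root.

When $\varepsilon_k\le\rho_k$, follow a branch of boxes containing $\Phi(\theta)$. The children of a box of diameter $r$ on this branch differ only at $r$-doubtful times. The diameters halve every $4^d$ levels. By (11), the excess accumulated by $z^1$ up to any time in the block is at most
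$$C\sum_{j\ge0}(N\rho_k2^{-j})^{1/2}+CN^{1/5}=O(\psi_N).$$
Summing over blocks proves (iii).

*Part (ii).* Run $z^0$ and $z^1$ in parallel. Within a block, put
$$S_n=\frac12\sum_{N<i\le n}(z_i^1-z_i^0)Y_i,\qquad W_n=\#\{i\in(N,n]:z_i^1\ne z_i^0\},\qquad\eta=\frac{\sqrt{\log\ell_N}}{\psi_N}.$$
Follow $z^0$ up to the first $n$ with $\eta S_n-\eta^2W_n\ge\log\ell_N$. Then follow $z^1$ for the rest of the block.

Both predictions equal $a_i(\theta)$ except at $r$-doubtful times, where $r=\rho_k+\varepsilon_k\le C\Xi r_k$. Thus $W_{2N}=O(\psi_N^2)$ almost surely. Within the block, our loss exceeds that of $z^1$ by at most
$$\eta W_{2N}+\eta^{-1}\log\ell_N+1=O(\psi_N\sqrt{\log\ell_N}).$$
This gives the almost sure bound.

For the mean, take $C$ from Proposition 3.1. The $\mathcal F_N$-event $\{Cr>\eta/2\}$ has probability $O(1/N)$ by the moments of $\Xi$, so it contributes $O(1)$. Outside this event, $|f_i(\theta)|\le\eta/2$ whenever $z^0_i\ne z^1_i$. Hence $\exp(\eta S_n-\eta^2W_n)$ is a supermartingale, and the conditional probability of a switch is at most $1/\ell_N$.

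Proposition 3.1, applied at the switching time, bounds the subsequent conditional mean excess by $CNr^2$. The mean excess before the switch is $O(1)$, by (1) and part (i). The total for the block is therefore $O(1)+CN\,E_\theta r^2/\ell_N=O(1)$. ∎

**Remark 5.1** The almost sure argument in (i) applies to $z_n=a_n(\hat\theta_{n-1})$ for any estimator with $\Delta(\hat\theta_n,\theta)=O(\sqrt{\ell_n/n})$ almost surely. The expansion in [8, Theorem 4.3] implies this rate, by the law of the iterated logarithm and the Borel–Cantelli lemma. So the bound covers the maximum-likelihood predictor at almost every parameter where that expansion holds.

## 6 A converse theorem

**Theorem 6.1** *There is a function $\kappa:\mathcal C\to(0,\infty)$ such that, for every predictor and almost every $\theta\in\mathcal C$, the following hold with $P_\theta$-probability 1.*

*(i) If the predictor is binary, then*
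$$\limsup_{n\to\infty}\frac{R_n(\theta)}{n^{1/4}(\log\log n)^{3/4}}\ge\kappa(\theta).$$

*(ii) If $E_\theta R_n(\theta)=O(\log n)$, then $\limsup R_n(\theta)/(\psi_n\sqrt{\log\ell_n})\ge\kappa(\theta)$.*

*(iii) In all cases, $\limsup R_n(\theta)/\psi_n\ge\kappa(\theta)$.*

The idea is that a predictor which stays below an envelope for a set of parameters of positive measure must also stay below it for a neighbouring parameter, on the same data. This remains true when the outcomes on which the two Bayes predictors disagree are slightly biased, and that leads to a contradiction.

We use an elementary change of measure. Suppose $P$ and $P'$ have the same initial law and give $Y_i$ the conditional means $m_i$ and $m_i'$. If
$$\sum_{i\le n}\frac{(m_i-m_i')^2}{1-m_i'^2}\le L$$
on every path, then successive conditioning gives $E'(dP/dP')^2\le e^L$ on $\mathcal F_n$. Thus, for $A\in\mathcal F_n$,
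$$P(A)\le e^{L/2}P'(A)^{1/2},\qquad|P(A)-P'(A)|\le(e^L-1)^{1/2}.\tag{12}$$

*Proof of Theorem 6.1:*

*Step 1: localization.* By Lemma 2.1, condition (6) survives a small change of $e$ if $c$ is halved. By a countable decomposition we may therefore work on a measurable set $G$ of parameters that satisfy Proposition 3.1, and satisfy (6) with fixed $e$ and $c$. We may assume that $G$ lies in a fixed closed ball, contained in the interior of a closed ball $B\subset\Theta$. In case (ii) we also assume $E_\theta R_n\le M'\log n$ on $G$ for $n\ge2$. Our constant will not depend on $M'$.

By Lemma 2.1, (12) holds for $P_\theta$ and $P_{\theta+he}$ with $L=Knh^2$ for small $h$, where $K>0$ depends only on $B$ and $e$. In cases (i), (ii) and (iii), respectively, put
$$x_n=\sqrt{\ell_n/20},\qquad x_n=\tfrac12\sqrt{\log\ell_n},\qquad x_n=1.$$
Let $M$ be a positive integer and $\varphi_n=M+\kappa_0x_n\psi_n$, with $\kappa_0$ chosen below. For $n\le\infty$ define
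$$A_n(\theta)=\{R_i(\theta)\le\varphi_i\text{ for all }i\le n\},\qquad u_n=\int_BP_\theta(A_n(\theta))\,d\theta.$$
Then $u_n\downarrow u_\infty$. Let $\mu$ be the joint measure $1_G(\theta)\,d\theta\,dP_\theta$. Write $A_n^t$ for the joint event $A_n(\theta+te)$, and $A_n=A_n^0$.

It suffices to prove $\mu(A_\infty)=0$ for every $M$, since the theorem then holds on $G$ with $\kappa=\kappa_0/5$. Suppose instead that $\alpha=\mu(A_\infty)>0$.

*Step 2: biased laws.* For $N=2^k$, define
$$h=\Big(\frac{\log k}{8KN}\Big)^{1/2},\qquad\theta'=\theta+he,\qquad v=\lfloor cNh/2\rfloor,\qquad x=x_{2N},\qquad\beta=x/\sqrt v.$$
For large $k$ we have $\sqrt v\ge c_1\psi_{2N}$, where $c_1>0$ depends only on $c$ and $K$. Set $\eta=10^{-4}$ and $\kappa_0=\eta c_1/4$.

Call time $i$ *contested* if $f_i(\theta)\le-ch/2$ and $f_i(\theta')\ge ch/2$. Let $\mathcal J$ consist of the first $v$ contested times in $(N,2N]$, or all of them if there are fewer. Membership in $\mathcal J$ is predictable. Let $D_n$ count the $i\le n$ with $a_i(\theta)\ne a_i(\theta')$. At these times $|f_i(\theta)|\le Ch$, uniformly on $G$.

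For each $\theta\in G$,
$$P_\theta\big(|\mathcal J|<v\ \text{ or }\ D_{2N}>N^{3/5}\big)=O(N^{-1/3}).\tag{13}$$
For $D_{2N}$ this follows from (3). For $\mathcal J$, take the words of length $\lceil C\log(1/h)\rceil$ whose cylinders meet the event in (6). Their total probability is at least $ch$, and by (2) each occurrence of one produces a contested time. Lemma 2.3 and Chebyshev's inequality give the bound.

Define $\mu^+$, $\mu^-$ and $\mu^*$ from $\mu$ by changing the conditional mean of $Y_i$, for $i\in\mathcal J$ only, to
$$\beta,\qquad-\beta,\qquad-\beta z_i,$$
respectively. All four measures agree up to time $N$. Since $h=o(\beta)$, for each $\theta$ inequality (12) compares any of the biased laws with $P_\theta$, with $L=2x^2$. In all three cases $e^{x^2}\le Ck^{1/20}$.

*Step 3: transferring the envelope.* Put $n'=2^{k-\lceil\log k\rceil}$ and $\delta_k=u_{n'}-u_{2N}$. Telescoping gives $\sum_{k\le j}\delta_k=O(\log j)$. Therefore
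$$\mathcal K=\{k:\delta_k\le k^{-1/2}\}$$
has density one. From now on $k\to\infty$ in $\mathcal K$.

For fixed $m$ and $t\in\{0,h\}$,
$$A_m\setminus A^t_{2N}\subset(A_m\setminus A_m^t)\cup(A_m^t\setminus A_{n'}^t)\cup(A_{n'}^t\setminus A_{2N}^t).$$
The first two sets on the right are determined before the bias begins.

- The first has measure $o(1)$. For almost every $\theta$, none of the finitely many numbers $f(\theta,w)$ with $|w|<m$ is zero, so their signs are locally constant.
- The second has measure at most $u_m-u_\infty+o(1)$, by (12) and $n'h^2\to0$.
- The third has $\mu$-measure at most $Ck^{1/8}\delta_k^{1/2}\le Ck^{-1/8}$, by (12) and the Cauchy–Schwarz inequality. Its measure under each biased law is therefore at most $Ck^{1/20-1/16}=o(1)$.

By (12) and dominated convergence, the event in (13) also has measure $o(1)$ under each biased law.

Fix $m$ with $u_m-u_\infty<\eta\alpha/3$. Let $P^0,P^+,P^-,P^*$ be the four joint measures conditioned on $A_m$. Since $\mu(A_m)\ge\alpha$, the event
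$$H=A_{2N}\cap A_{2N}^h\cap\{|\mathcal J|=v,\ D_{2N}\le N^{3/5}\}$$
satisfies, for large $k\in\mathcal K$,
$$P^+(H),\ P^-(H),\ P^*(H)\ge1-\eta.\tag{14}$$

*Step 4: optional stopping.* Stop at the first $n\ge m$ at which $R_n(\theta)$ or $R_n(\theta')$ exceeds $\varphi_n$, or $D_n$ exceeds $N^{3/5}$, and at the latest at $2N$. On $H$ we stop at $2N$. Between time $m$ and the stopping time, each excess loss increases by at most $\varphi_{2N}+m+1$.

Outside $\mathcal J$, the conditional drift of $R(\theta)$ is nonnegative, and that of $R(\theta')$ is at least $-Ch(D_i-D_{i-1})$. Up to the stopping time these negative terms total $O(hN^{3/5})=o(\psi_N)$.

At $i\in\mathcal J$ we have $a_i(\theta)=-1$ and $a_i(\theta')=1$, which gives the following drifts.

| Law | Process | Conditional drift at $i\in\mathcal J$ |
|---|---|---|
| $P^+$ | $R(\theta')$ | $\beta(1-z_i)/2$ |
| $P^-$ | $R(\theta)$ | $\beta(1+z_i)/2$ |
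| $P^*$ | $(R(\theta)+R(\theta'))/2$ | $\beta z_i^2/2$ |

All three are nonnegative. By optional stopping, the expected sum of each up to the stopping time is at most
$$\varphi_{2N}+o(\psi_N)\le2\kappa_0x\psi_{2N}\le\eta\beta v/2.$$
With $U=\sum_{i\in\mathcal J}(1+z_i)/2$, it follows that
$$E^+[(v-U)1_H]\le\frac{\eta v}2,\qquad E^-[U1_H]\le\frac{\eta v}2,\qquad E^*\Big[1_H\sum_{i\in\mathcal J}z_i^2\Big]\le\eta v.\tag{15}$$

*Step 5: the contradictions.* In case (i), $z_i^2=1$. The last inequality in (15) says that $P^*(H)\le\eta$, contrary to (14).

In the other two cases, (14), (15) and Markov's inequality give
$$P^+(U\ge v/2)\ge1-2\eta,\qquad P^-(U\ge v/2)\le2\eta.$$

In case (iii), $x=1$, and (12) applies to $P^+$ and $P^-$ with $L=6$. Thus $1-2\eta\le e^3\sqrt{2\eta}<0.3$, which is false.

In case (ii), comparing $P^+$ with $P^0$ gives
$$P^0(U\ge v/2)\ge\tfrac14e^{-2x^2}=\tfrac14\ell_{2N}^{-1/2}.$$
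On this event, the conditional means (1) in the block sum to at least $chv/4$, which is of order $\ell_{2N}$. Hence
$$\int_GE_\theta(R_{2N}-R_N)\,d\theta\longrightarrow\infty\qquad(k\in\mathcal K).$$
The remaining blocks contribute nonnegative amounts, and $\mathcal K$ has density one. Therefore $k^{-1}\int_GE_\theta R_{2^k}\,d\theta\to\infty$, contradicting $E_\theta R_n\le M'\log n$ on $G$. ∎

**Remark 6.1** The exceptional null set must depend on the predictor, since $z_n=a_n(\theta_0)$ has no excess at $\theta_0$. Nor can $\mathcal C$ be replaced by $\Theta$: on the open set $b>0$, the constant predictor $z_n=1$ has no excess. Theorems 5.1 and 6.1 match in order of magnitude. They do not determine the best constants.
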